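# Generation in the Plane Depends on the Continuum Hypothesis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Raman, and Tewari showed that a class on a metric space is non-uniformly generatable exactly when it is an increasing union of classes of finite closure dimension. We show that the search for such a decomposition cannot be replaced by a dimension or a countable forbidden pattern, even in the Euclidean plane. We give two explicit families of planar sets, built from rays, strips and half-planes. Each is uniformly generatable, and their union is non-uniformly generatable if and only if the continuum hypothesis holds. Variants capture every bound $2^{\aleph_0}\le\aleph_k$ with $k\ge1$ finite, as do translates of a single closed surface in $\mathbb R^3$. No semialgebraic example exists on the line. Another planar class is provably non-uniformly generatable, but not by any Borel generator. Finally, for Borel classes on the line, both closure-dimension characterizations have optimal logical complexity.

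## 1 Introduction

In the model of Kleinberg and Mullainathan [KM24], a generator sees examples from an unknown member of a known class and must produce new examples from that member. Li, Raman, and Tewari [LRT26] carried this model to metric spaces, where an output is new if it is far from every observation. They characterized uniform generatability by finiteness of a closure dimension. They characterized non-uniform generatability by the existence of an increasing sequence of subclasses, each of finite dimension, that exhausts the class.

These characterizations differ in kind. The first names a quantity to examine. The second asks for a decomposition and does not say how to find one. One would hope for an intrinsic criterion, at least in $\mathbb R^d$, where [LRT26] show that neither notion depends on the novelty scales. The natural test case is a class defined by polynomial inequalities with finitely many parameters. Such a class has finite VC dimension, and first-order questions about it are decidable.

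In this paper we show that no such criterion exists. For a class of this kind in the plane, non-uniform generatability is equivalent to the continuum hypothesis (CH). It can therefore be neither proved nor refuted from the usual axioms of set theory (ZFC), which we assume to be consistent.

### 1.1 Main Contributions

All results hold at every pair of novelty scales.

- For each integer $k\ge1$, we construct two uniformly generatable semialgebraic classes in $\mathbb R^2$ whose union is non-uniformly generatable if and only if $2^{\aleph_0}\le\aleph_k$. Dimension two is optimal. In $\mathbb R^3$, translates of one closed set suffice (Section 3).
- It follows that no criterion quantifying only over points, hypotheses, and countable sequences or trees of them provably characterizes non-uniform generatability (Corollary 3.4).
- We construct a planar semialgebraic class that is non-uniformly generatable in ZFC but has no Borel non-uniform generator. Hence the oracle algorithm of [LRT26] cannot be extended from uniform to non-uniform generation (Section 4.1).
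- For explicit Borel classes on $\mathbb R$, we show that non-uniform generatability is $\Sigma^2_1$-complete and uniform generatability is $\Pi^1_3$-complete. These are the complexities of the two characterizations in [LRT26]. All three notions of generation can be independent of ZFC (Section 4.2).

Two difficulties arise. First, the subclasses in a decomposition must increase, so the constraints concern all finite unions of pieces, whereas classical equivalents of CH constrain each piece separately. We use accumulation points and the Baire category theorem to pass between the two. Second, a planar semialgebraic set has little room for coding. We arrange the supports so that a sample reveals how close two parameters are, while the available outputs depend on exact equalities between them.

### 1.2 Related Work

**Characterizations of Generation.** The closest work is [LRT26], which extends the countable-domain characterizations of [LRT24]; see also [CP24]. On countable domains, [LHJG26] characterize generation in the limit by finite witnesses. They also show that dimensions supported on countable subclasses cannot characterize that notion. Failures of closure under unions appear in [HKMV25, BPZ26, LRT26]. We know of no earlier generation problem whose answer depends on the size of the continuum. On a countable domain this cannot happen for a Borel class (Remark 4.1).

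**Independence in Learning Theory.** Ben-David et al. [BHMSY19] proved that learnability in the "estimating the maximum" problem can be independent of ZFC. The idea of using independence to rule out a dimension is theirs. Hart [Har19] related their example to a theorem of Kuratowski and showed that its compression maps cannot be Borel. Independence is also known for bandit learning [HY23], proper multiclass learning [ADDST25], and deterministic proper positive-only learning, already at VC dimension two [BMM26].

**Decompositions of the Plane.** Our set-theoretic tools descend from Sierpiński [Sie51] and Kuratowski [Kur51]. We use Davies's decomposition along families of parallel lines [Dav63], generalized in [EJM94], and the decomposition along circles of de la Vega and Schmerl [dlV09, Sch10]. See [AI26] for recent work. These decompositions are known. Our contribution is their connection to increasing covers and to generation.

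## 2 Preliminaries

### 2.1 Example Space and Hypothesis Class

The example space is $\mathbb R^d$ with its Euclidean metric, and we identify a hypothesis with its support. All our hypotheses are unbounded. In $\mathbb R^d$, this is the Uniformly Unbounded Support assumption of [LRT26].

Write $N(\varepsilon;S)$ for the least number of closed $\varepsilon$-balls covering $S$. A nonempty finite set $S$ is a *sample* of $\mathcal H$ if some member of $\mathcal H$ contains it. Its *closure* is
$$\langle S\rangle_{\mathcal H}=\bigcap\{h\in\mathcal H:S\subseteq h\}.$$

A class $\{h_\theta:\theta\in\Theta\}$ with $\Theta\subseteq\mathbb R^e$ is *semialgebraic* if the relations $\theta\in\Theta$ and $x\in h_\theta$ are finite Boolean combinations of polynomial inequalities with rational coefficients. It is *Borel* if these relations are Borel. It is *arithmetic* if they are defined by formulas that quantify only over integers. Arithmetic classes are explicitly given Borel classes.

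### 2.2 Generatability

Fix arbitrary scales $\varepsilon_a,\varepsilon_g>0$. A *generator* $\mathcal G$ is any map from finite sequences of points to points. It is *correct for $h$ on $x_{1:t}$* if $\mathcal G(x_{1:t})$ lies in $h$ and has distance greater than $\varepsilon_g$ from each $x_i$.

**Definition 2.1** ([LRT26]). An integer $D$ is a *threshold* for $\mathcal G$ on $h$ if $\mathcal G$ is correct on every finite sequence in $h$ with $N(\varepsilon_a;\{x_1,\dots,x_t\})\ge D$. A class $\mathcal H$ is

- *uniformly generatable* if some generator has a common threshold on all $h\in\mathcal H$;
- *non-uniformly generatable* if some generator has a threshold on each $h\in\mathcal H$;
- *generatable in the limit* if some generator is correct on all sufficiently long prefixes of $(x_i)$, for every $h\in\mathcal H$ and every sequence $(x_i)$ in $h$ with $\inf_i\|x-x_i\|\le\varepsilon_a$ for all $x\in h$.

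A nonempty subset of $\mathbb R^d$ has a finite $\varepsilon_g$-cover by its own points exactly when it is bounded. The closure dimension of [LRT26] therefore takes the form
$$\mathrm C(\mathcal H)=\sup\{N(\varepsilon_a;S):S\text{ is a sample of }\mathcal H\text{ and }\langle S\rangle_{\mathcal H}\text{ is bounded}\},$$
with $\sup\emptyset=0$.

**Theorem 2.1** ([LRT26, Theorems 3.1 and 3.3]). *A class $\mathcal H$ is uniformly generatable if and only if $\mathrm C(\mathcal H)<\infty$. It is non-uniformly generatable if and only if it is the union of classes $\mathcal H_1\subseteq\mathcal H_2\subseteq\cdots$ with $\mathrm C(\mathcal H_n)<\infty$ for every $n$.*

## 3 Generatability is Independent of ZFC

In this section we state the main results and give the constructions. The longer proofs are in Appendices A and B. Recall that CH is the statement $2^{\aleph_0}\le\aleph_1$.

**Theorem 3.1 (Independence in the Plane).** *For every integer $k\ge1$ there are explicit semialgebraic classes $\mathcal T,\mathcal F$ on $\mathbb R^2$, each parametrized by $[0,1]^2$, such that:*

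1. *$\mathcal T$ and $\mathcal F$ are uniformly generatable, and $\mathcal T\cup\mathcal F$ is generatable in the limit;*
2. *$\mathcal T\cup\mathcal F$ is non-uniformly generatable if and only if $2^{\aleph_0}\le\aleph_k$.*

We describe the construction in a form that we reuse later. Let $P=[0,1]^2$, and write $p=(p_1,p_2)$.

**Definition 3.1 (Web).** A *web* is a tuple $\ell=(\ell_1,\dots,\ell_m)$ of polynomials with rational coefficients such that $\partial\ell_i/\partial p_2>0$ on $P$ and the ranges $\ell_i(P)$ are pairwise disjoint subsets of $(0,\infty)$. The *$i$-leaf* through $p\in P$ is
$$L_i(p)=\{q\in P:\ell_i(q)=\ell_i(p)\}.$$
A point $p\in P$ is a *star* of $V\subseteq P$ if, for every $i$, it is an accumulation point of $V\cap L_i(p)$.

Distinct points of a leaf have distinct first coordinates. Given a web, define the rays
$$R_0(p)=\{(x,p_1x+p_2):x\ge0\},\qquad R_i(p)=(-\infty,0)\times\{\ell_i(p)\}\quad(1\le i\le m),$$
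and the hypotheses
$$T_p=\bigcup_{i=0}^mR_i(p),\qquad F_q=\{(x,y):x<0\ \text{ or }\ |y-q_1x-q_2|\le1\}\setminus T_q.$$
Thus $T_p$ consists of $m+1$ rays, and $F_q$ is a half-plane and a strip with $m+1$ rays removed. Put
$$\mathcal T=\{T_p:p\in P\},\qquad\mathcal F=\{F_q:q\in P\},\qquad\mathcal H^\ell=\mathcal T\cup\mathcal F.$$
Theorem 3.1 uses $m=k+2$ and the *linear web*
$$\ell_i(p)=\lambda_i(p)+i(m+2),\qquad\text{where }\lambda_i(p)=ip_1+p_2.$$

The difficult samples are long samples on $R_0(p)$. They are consistent with $T_p$, and they can be consistent with $F_q$ for $q$ near $p$. The generator must then rely on one of the horizontal rays $R_i(p)$, and this choice is wrong for $F_q$ exactly when $q\in L_i(p)$. In effect, the generator colors each $p$ by a direction $i$. It succeeds if no $q$ is approached along its $i$-leaf by points of color $i$. Whether this can be arranged depends on the size of the continuum.

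In three dimensions the supports can be closed and congruent.

**Theorem 3.2 (Translates of One Set).** *Let $k\ge1$ and $m=k+2$. Writing points of $\mathbb R^3$ as $(p,z)$ with $p\in\mathbb R^2$, let*
$$K=\bigcup_{i=1}^m\{\lambda_i(p)=0,\ |p_1|(1+|z|)\le1\}\ \cup\bigcup_{\substack{1\le i,j\le m\\ i\ne j}}\{\lambda_i(p)=2^jz\}.$$
*The class $\{K+(q,0):q\in P\}$ is non-uniformly generatable if and only if $2^{\aleph_0}\le\aleph_k$.*

The dimension in Theorem 3.1 cannot be lowered.

**Proposition 3.3.** *Every semialgebraic class of unbounded subsets of $\mathbb R$ is non-uniformly generatable.*

*Proof.* Each member has a finite boundary. Let $\mathcal H_n$ consist of the members whose boundary lies in $[-n,n]$. If a sample of $\mathcal H_n$ has a point outside $[-n,n]$, its closure contains a half-line. Hence $\mathrm C(\mathcal H_n)\le N(\varepsilon_a;[-n,n])$, and Theorem 2.1 applies. ∎

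Theorem 3.1 limits any improvement of the non-uniform characterization. A sentence of *second-order arithmetic* may quantify over integers and reals. By coding, it may also quantify over points, hypotheses of a semialgebraic class, and countable sequences or trees of these.

**Corollary 3.4 (No Intrinsic Criterion).** *Let $\mathcal H=\mathcal T\cup\mathcal F$ be the class of Theorem 3.1 with $k=1$. No sentence of second-order arithmetic is provably equivalent in ZFC to the non-uniform generatability of $\mathcal H$.*

*Proof.* Start from a model in which CH fails, and force with countable partial functions from $\omega_1$ to $\mathbb R$. This standard forcing adds no reals and makes CH true [Jec03]. The two models satisfy the same sentences of second-order arithmetic. By Theorem 3.1, they disagree about $\mathcal H$. ∎

The two models in this proof have the same points, hypotheses, samples and infinite example sequences. They differ in which generators exist.

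## 4 Further Limits on the Characterizations

The proofs for this section are in Appendix C.

### 4.1 Generators Cannot Always Be Borel

Replacing lines by circles removes the dependence on CH but leaves an obstacle to implementation. The *circular web* is
$$\ell_i(p)=\|p-c_i\|^2+20i,\qquad c_1=(0,-1),\quad c_2=(1,-1),\quad c_3=(0,-2).$$
Call a generator *Borel* if it is Borel measurable on sequences of each length.

**Theorem 4.1 (No Borel Generator).** *For every web $\ell$, the class $\mathcal H^\ell$ has no Borel non-uniform generator. For the circular web, ZFC proves that $\mathcal H^\ell$ is non-uniformly generatable.*

Appendix E of [LRT26] implements uniform generation with a max–min oracle built on empirical risk minimization (ERM). For a semialgebraic class and a fixed sample length, the ERM oracle is semialgebraic. By semialgebraic choice, so is some valid max–min oracle. A deterministic program that uses finitely many oracle calls and Borel operations per round then computes a Borel generator. By Theorem 4.1, such programs cannot achieve non-uniform generation for all non-uniformly generatable classes.

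### 4.2 Both Characterizations Have Optimal Complexity

Let $\omega=\{0,1,\dots\}$. A $\Sigma^2_1$ sentence has the form "there is $A\subseteq2^\omega$ such that $\varphi(A)$", where $\varphi$ is a formula of second-order arithmetic that may test membership in $A$. CH is an example. A $\Pi^1_3$ sentence has the form $\forall a\,\exists b\,\forall c\,R(a,b,c)$, where $a,b,c\in2^\omega$ and $R$ quantifies only over integers.

For an arithmetic class at rational scales, the non-uniform characterization in Theorem 2.1 is $\Sigma^2_1$, because $A$ can code the decomposition. The uniform characterization is $\Pi^1_3$. Indeed, it says that for all samples of large covering number, there exist arbitrarily distant points that lie in all consistent hypotheses. The integer quantifiers do not raise the level. Neither complexity can be reduced.

**Theorem 4.2 (Non-Uniform Generation).** *From any $\Sigma^2_1$ sentence $\Phi$ one can compute definitions of two uniformly generatable arithmetic classes on $\mathbb R$ such that, provably in ZFC, their union is non-uniformly generatable if and only if $\Phi$ holds.*

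**Theorem 4.3 (Uniform Generation).** *From any $\Pi^1_3$ sentence $\Phi$ one can compute a definition of an arithmetic class on $\mathbb R$ that, provably in ZFC, is uniformly generatable if $\Phi$ holds and is not generatable in the limit if $\Phi$ fails.*

The sentence "every real is constructible" is $\Pi^1_3$ and is independent of ZFC [Jec03]. Theorem 4.3 thus gives one Borel class on the line for which all three notions of generatability are independent of ZFC.

**Remark 4.1.** These phenomena require an uncountable example space. On a countable domain a generator is coded by one real, and its success on a Borel class is a $\Pi^1_1$ condition. All three notions are then $\Sigma^1_2$. By Shoenfield's absoluteness theorem [Jec03], forcing cannot change them.

## 5 Discussion

In Euclidean space, non-uniform generatability is stable under changes of scale and of norm, but it can depend on the cardinality of $\mathbb R$. The quantifier over decompositions in [LRT26] is therefore necessary, even for a union of two simple classes in the plane.

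Our independence results use the definition of [LRT26], which allows arbitrary generators. Theorem 4.1 shows that requiring Borel generators gives a different notion, and it would be useful to know whether that notion is decidable for semialgebraic classes. We also do not know whether Theorem 3.1 can hold with closed supports, or whether generation in the limit can depend on set theory for a semialgebraic class.

## A Lemmas on Covers of the Plane

The first lemma is due to Davies [Dav63]. We include a proof for the directions that we use.

**Lemma A.1.** *Let $m=k+2$. If $2^{\aleph_0}\le\aleph_k$, then $\mathbb R^2=A_1\cup\dots\cup A_m$, where $A_i$ meets every level line of $\lambda_i$ in a finite set.*

*Proof.* We prove the following statement by induction on $e\ge0$. Suppose $X\subseteq\mathbb R^2$ has size at most $\aleph_e$, and each point of $X$ has a list of at least $e+2$ colors from $\{1,\dots,m\}$. Then $X$ can be colored from the lists so that each level line of $\lambda_i$ has finitely many points of color $i$. The lemma is the case $e=k$ and $X=\mathbb R^2$.

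For $e=0$, enumerate the countably many level lines that meet $X$. Each point has at least two allowed lines through it. Give it the color of the one that comes last in the enumeration. A point that selects a line $L$ lies on an earlier line that is not parallel to $L$. So only finitely many points select $L$.

For $e>0$, list the coordinates of the points of $X$ as $(x_\alpha)_{\alpha<\omega_e}$, allowing repetitions. Let $W_\alpha$ be the $\mathbb Q$-span of $\{x_\beta:\beta<\alpha\}$. The layers
$$X_\alpha=X\cap(W_{\alpha+1}^2\setminus W_\alpha^2)$$
partition $X\setminus\{0\}$, and each has size at most $\aleph_{e-1}$.

For $p\in X_\alpha$, at most one $i$ has $\lambda_i(p)\in W_\alpha$, since two such values would force $p\in W_\alpha^2$. Delete that color from the list of $p$, and color each layer by induction. If $p\in X_\alpha$ receives color $i$, then $\lambda_i(p)\in W_{\alpha+1}\setminus W_\alpha$. Hence the points of color $i$ on a level line of $\lambda_i$ all lie in one layer, and there are finitely many of them. Give the origin, if present, any allowed color. ∎

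The next lemma supplies the converse that we need. It combines the counting argument of Sierpiński and Kuratowski with a category argument, which saves one aleph and makes the two bounds meet.

**Lemma A.2.** *Consider the linear web with $m=k+2$. Suppose $2^{\aleph_0}>\aleph_k$ and $P$ is the union of sets $V_1\subseteq V_2\subseteq\cdots$. Then some $V_n$ has a star.*

*Proof.* Let $B_i$ be the set of $p\in P$ that are not accumulation points of $V_n\cap L_i(p)$ for any $n$. Suppose no $V_n$ has a star. Since the $V_n$ increase, $P=B_1\cup\dots\cup B_m$. These sets have two properties.

(a) The set $B_i$ meets every $i$-leaf $L$ in a countable set. Indeed, each point of $B_i\cap L$ is an isolated point of some $V_n\cap L$, and a planar set has countably many isolated points.

(b) The set $B_i$ is not dense in any nondegenerate segment of an $i$-leaf. By the Baire category theorem, some $V_n$ is dense in a subsegment, and that subsegment misses $B_i$.

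Let $I=[0,1/(2m^2)]$, and define $\pi:I^m\to P$ by
$$\pi(s)=(\tfrac12,\tfrac12)+\sum_{i=1}^ms_i\,(1,-i).$$
Varying $s_i$ alone moves $\pi(s)$ injectively along an $i$-leaf. Put $X_1=I\cap\mathbb Q$. For $2\le i\le m$, choose $X_i\subseteq I$ of size $\aleph_{i-1}$. This is possible because $2^{\aleph_0}\ge\aleph_{m-1}$.

We choose $s_m,s_{m-1},\dots,s_2$ in turn. Suppose $s_{i+1},\dots,s_m$ are fixed. There are $\aleph_{i-2}$ tuples $(s_1,\dots,s_{i-1})$ in $X_1\times\dots\times X_{i-1}$. By (a), for each tuple only countably many values of $s_i$ give $\pi(s)\in B_i$. Choose $s_i\in X_i$ outside all of these at most $\aleph_{i-2}$ values.

At the end, $\pi(s)\notin B_2\cup\dots\cup B_m$ for every $s_1\in X_1$. All these points therefore lie in $B_1$, contradicting (b). ∎

**Lemma A.3.** *For every web, each Lebesgue measurable $V\subseteq P$ of positive measure has a star.*

*Proof.* Take a compact $E\subseteq V$ of positive measure. Let $J_i$ be the set of $p\in E$ that are isolated in $E\cap L_i(p)$. For positive integers $a,b$, let $E_{a,b}$ be the set of $p\in E$ for which some $q\in E\cap L_i(p)$ has $1/b\le\|p-q\|\le1/a$. Each $E_{a,b}$ is compact, and $E\setminus J_i=\bigcap_a\bigcup_bE_{a,b}$. So $J_i$ is Borel.

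The map $p\mapsto(p_1,\ell_i(p))$ is smooth and injective on $P$, with positive Jacobian. The image of $J_i$ has countable horizontal sections. By Fubini's theorem and change of variables, $J_i$ is null. Any point of $E\setminus\bigcup_iJ_i$ is a star of $V$. ∎

## B Proofs in Section 3

### B.1 Proof of Theorem 3.1

For any web, the following facts are immediate from the definitions and the disjointness of the ranges $\ell_i(P)$.

- **(F1)** If a member of $\mathcal H^\ell$ contains $(x,y)$ with $x<0$, then it contains $(-\infty,0)\times\{y\}$.
- **(F2)** Every $F_q$ contains $(-\infty,0)\times\{0\}$.
- **(F3)** For $i\ge1$, the ray $R_i(p)$ is disjoint from $F_q$ if $q\in L_i(p)$, and is contained in $F_q$ otherwise.
- **(F4)** The point of $R_0(p)$ with first coordinate $x$ lies in $F_q$ if and only if $0<|(p_1-q_1)x+p_2-q_2|\le1$.

**Lemma B.1 (Sufficiency).** *Suppose $P=A_1\cup\dots\cup A_m$, where $A_i$ meets every $i$-leaf in a finite set. Then $\mathcal H^\ell$ is non-uniformly generatable.*

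*Proof.* Define
$$V_n=\{q\in P:|p_1-q_1|\ge1/n\text{ for all }i\text{ and all }p\in(A_i\cap L_i(q))\setminus\{q\}\}.$$
For a fixed $q$, this condition involves finitely many points $p$, each with $p_1\ne q_1$. So the $V_n$ increase to $P$, and the classes $\mathcal H_n=\mathcal T\cup\{F_q:q\in V_n\}$ increase to $\mathcal H^\ell$.

Let $S$ be a sample of $\mathcal H_n$ of diameter greater than $3n$. We show that $\langle S\rangle_{\mathcal H_n}$ is unbounded. If $S$ has a point with $x<0$, this follows from (F1). If no member of $\mathcal T$ contains $S$, it follows from (F2).

Otherwise $S\subseteq R_0(p)$ for some $p$. Two points determine this ray, so $T_p$ is the only member of $\mathcal T$ that contains $S$. Choose $i$ with $p\in A_i$. Since the slope of $R_0(p)$ lies in $[0,1]$, two points of $S$ have first coordinates more than $2n$ apart.

Now let $q\in V_n$ satisfy $S\subseteq F_q$. Applying (F4) to these two points gives $q\ne p$ and $|p_1-q_1|<1/n$. The definition of $V_n$ then forces $q\notin L_i(p)$. By (F3), $R_i(p)\subseteq F_q$. Since also $R_i(p)\subseteq T_p$, the closure of $S$ contains $R_i(p)$.

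Thus samples with bounded closure have diameter at most $3n$. Hence $\mathrm C(\mathcal H_n)<\infty$, and Theorem 2.1 applies. ∎

**Lemma B.2 (Necessity).** *If $p$ is a star of $V$, then $\{T_p\}\cup\{F_q:q\in V\}$ is not uniformly generatable.*

*Proof.* Fix $t\ge1$. For each $i$, choose $q^i\in V\cap L_i(p)$ with $0<\|q^i-p\|\le1/(t+1)$, and let
$$E=T_p\cap F_{q^1}\cap\dots\cap F_{q^m}.$$
By (F3), $E\subseteq R_0(p)$. Since $q^1_1\ne p_1$, (F4) shows that $E$ is bounded. It also shows that $E$ contains all but at most $m$ points of $R_0(p)$ with first coordinate in $[0,t]$.

Every nonempty finite subset of $E$ is a sample whose closure lies in $E$. As $t$ grows, we obtain such samples with arbitrarily large covering number. So the closure dimension is infinite. ∎

*Proof of Theorem 3.1.* A sample of $\mathcal T$ with at least two points either has a point with $x<0$ or determines $T_p$. In both cases its closure is unbounded, so $\mathrm C(\mathcal T)\le1$. By (F2), $\mathrm C(\mathcal F)=0$.

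Every target contains a ray going to the left. Any sequence that covers the target therefore includes a point with $x<0$. From then on, (F1) supplies correct outputs. This proves part 1.

If $2^{\aleph_0}\le\aleph_k$, Lemmas A.1 and B.1 give non-uniform generatability. Suppose instead that $2^{\aleph_0}>\aleph_k$, and that $\mathcal H^\ell$ is an increasing union of uniformly generatable classes $\mathcal H_n$. Put $V_n=\{q:F_q\in\mathcal H_n\}$. By Lemma A.2, some $V_n$ has a star $p$. Increase $n$ until $T_p\in\mathcal H_n$. Uniform generatability passes to subclasses, so this contradicts Lemma B.2. ∎

### B.2 Proof of Theorem 3.2

Write $K_q=K+(q,0)$. It is the union of $m$ *fins* and $M=m(m-1)$ *planes*, given respectively by
$$\{(p,z):\lambda_i(p-q)=0,\ |p_1-q_1|(1+|z|)\le1\},\qquad\Pi_{ij}(q)=\{(p,z):\lambda_i(p-q)=2^jz\}.$$
For $q\in P$, all fins lie in $Q\times\mathbb R$, where $Q=[-m-1,m+1]^2$. By compactness there is a constant $Z$ such that all the planes meet $Q\times\mathbb R$ only at heights $|z|\le Z$.

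We use one elementary fact. *If $Y\subseteq\mathbb R^3$ is a bounded intersection of sets, each a union of $M$ planes, then $|Y|\le M^3$.* To prove it, we show by induction that an affine subspace of dimension $e$ meets $Y$ in at most $M^e$ points. This is clear for $e=0$. For $e\ge1$ the subspace is unbounded, so one of the unions fails to contain it. That union meets it in at most $M$ proper affine subspaces, and the induction hypothesis applies to each.

**Case 1: $2^{\aleph_0}\le\aleph_k$.** Take $A_1,\dots,A_m$ from Lemma A.1. Let $V_n$ consist of the $q\in P$ such that $|p_1-q_1|\ge1/n$ for every $i$ and every $p\in A_i\setminus\{q\}$ with $\lambda_i(p-q)=0$. As before, the $V_n$ increase to $P$.

Let $S$ be a sample of $\{K_q:q\in V_n\}$ with bounded closure, and put $W=\{q\in V_n:S\subseteq K_q\}$. The points of $S$ outside $Q\times\mathbb R$ belong to $\bigcap_{q\in W}\bigcup_{i\ne j}\Pi_{ij}(q)$. This set lies in the closure, so it is bounded. Hence there are at most $M^3$ such points.

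Suppose $S$ contains $(p,z)$ with $p\in Q$ and $|z|>\max(Z,n)$. Choose $j$ with $p\in A_j$. For each $q\in W$, the point lies on a fin of $K_q$. So $|p_1-q_1|<1/n$ and $\lambda_i(p-q)=0$ for some $i$. If $i=j$, the definition of $V_n$ forces $q=p$, and then the equation holds for every $i$. We may therefore always take $i\ne j$. Then $\Pi_{ij}(q)$ contains the line
$$\{(p_1,\,p_2+2^ju,\,u):u\in\mathbb R\}.$$
This line does not depend on $q$. It lies in the closure of $S$, a contradiction.

Thus all but at most $M^3$ points of $S$ lie in a bounded set that depends only on $n$. The closure dimension of $\{K_q:q\in V_n\}$ is finite, and Theorem 2.1 gives non-uniform generatability.

**Case 2: $2^{\aleph_0}>\aleph_k$.** By Lemma A.2 and Theorem 2.1, it suffices to show that $\{K_q:q\in V\}$ has infinite closure dimension whenever $V$ has a star $p$.

Let $S=\{p\}\times\{0,1,\dots,t\}$ and $W=\{q\in V:S\subseteq K_q\}$. The set $W$ contains every $q\in V\cap L_i(p)$ within distance $1/(t+1)$ of $p$. So it meets each $L_i(p)$ in an infinite set. Since $N(\varepsilon_a;S)\to\infty$ with $t$, it remains to show that the closure of $S$ is bounded. Let $(w,z)$ belong to it.

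Suppose first that $w\notin Q$. Then $(w,z)$ lies on a plane of every $K_q$ with $q\in W$. Fix $i$. By the pigeonhole principle, two distinct points $q,q'\in W\cap L_i(p)$ use the same plane index $(i',j)$. Then $\lambda_{i'}(q-q')=0=\lambda_i(q-q')$, which forces $i'=i$. Hence for every $i$ there is $j(i)\ne i$ with
$$\lambda_i(w-p)=2^{j(i)}z.$$
If $z=0$, then $w=p\in Q$, a contradiction. If $z\ne0$, the numbers $2^{j(1)},\dots,2^{j(m)}$ form an arithmetic progression, because the left side is affine in $i$. Three powers of two in arithmetic progression are equal, and $m\ge3$. So $j(i)$ is a constant $j_0$, contradicting $j(j_0)\ne j_0$.

Therefore $w\in Q$. Fix $q,q'\in W$ with $q_1\ne q'_1$. If $|z|>Z$, the point lies on fins of both $K_q$ and $K_{q'}$, so $1+|z|\le2/|q_1-q'_1|$. The closure is bounded. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 4.1

Suppose $\mathcal G$ is a Borel non-uniform generator for $\mathcal H^\ell$. Let $V_n$ be the set of $q\in P$ for which $n$ is a threshold for $\mathcal G$ on $F_q$. These sets increase to $P$.

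The complement of $V_n$ is the projection of a Borel set. That set consists of the pairs $(q,x_{1:t})$ such that $x_{1:t}$ lies in $F_q$, has covering number at least $n$, and makes $\mathcal G$ incorrect for $F_q$. Projections of Borel sets are Lebesgue measurable, so $V_n$ is measurable.

Some $V_n$ has positive measure, and by Lemma A.3 it has a star $p$. Increase $n$ until it is also a threshold on $T_p$. Then $\mathcal G$ uniformly generates $\{T_p\}\cup\{F_q:q\in V_n\}$, contradicting Lemma B.2.

For the second claim we use the following ZFC result of Schmerl [Sch10, Theorem 1]. *For any noncollinear $c_1,c_2,c_3\in\mathbb R^2$, the plane is a union $A_1\cup A_2\cup A_3$ in which $A_i$ meets every circle centered at $c_i$ in a finite set.* The $i$-leaves of the circular web lie on such circles, so Lemma B.1 applies. ∎

### C.2 Proof of Theorem 4.2

Let $\Phi$ be $\exists A\,\varphi(A)$. We first express it by finite constraints, then replace the constraints by lower bounds, and finally encode the lower bounds in a class.

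**Step 1: Finite constraints.** Write $\varphi$ using only $\neg,\wedge,\exists$. An *instance* is a subformula with values assigned to its free variables. We introduce the following $\omega$-valued unknowns:

- $\alpha_x$ for each $x\in2^\omega$, and $\tau_\psi$ for each instance $\psi$;
- $w_\psi$ for each instance $\psi=\exists n\,\chi(n)$ with an integer quantifier;
- $w_{\psi,j}$ for $j\in\omega$ and $e_{\psi,y}$ for $y\in2^\omega$, for each instance $\psi=\exists y\,\chi(y)$ with a real quantifier.

We impose these rules.

1. Each $\alpha_x$, $\tau_\psi$ and $w_{\psi,j}$ lies in $\{0,1\}$, and $\tau_\varphi=1$.
2. If $\psi$ is $x\in A$, then $\tau_\psi=\alpha_x$. Other atomic instances receive their truth values, and $\tau$ respects $\neg$ and $\wedge$.
3. For $\psi=\exists z\,\chi(z)$ and each value $c$: if $\tau_{\chi(c)}=1$, then $\tau_\psi=1$.
4. For $\psi=\exists n\,\chi(n)$ and each $n$: if $\tau_\psi=1$ and $w_\psi=n$, then $\tau_{\chi(n)}=1$.
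5. For $\psi=\exists y\,\chi(y)$ and each $y,j$: if $\tau_\psi=1$, $\tau_{\chi(y)}=0$ and $e_{\psi,y}=j$, then $w_{\psi,j}\ne y(j)$.

This system has a solution exactly when $\Phi$ holds. If $\varphi(A)$ is true, let $\alpha$ describe $A$, let $\tau$ record truth, and let $w$ record witnesses, chosen using the axiom of choice. When $\psi$ is true and $\chi(y)$ is false, let $e_{\psi,y}$ be a position at which $y$ differs from the witness. Set the remaining unknowns to $0$.

Conversely, given a solution, put $A=\{x:\alpha_x=1\}$. By induction on formulas, $\tau$ records truth. The only case needing comment is a real quantifier with $\tau_\psi=1$. There, rule 5 applied to $y=(w_{\psi,j})_j$ forces $\tau_{\chi(y)}=1$.

Let $U$ be the set of unknowns. Each single rule involves at most four of them. So the system amounts to a set of *forbidden patterns*, each assigning values to a nonempty finite subset of $U$.

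**Step 2: Lower bounds.** An *obstruction* $o$ consists of a nonempty finite list of forbidden patterns, a list $v_1,\dots,v_r$ of the distinct unknowns in them, and numbers $b_1,\dots,b_r\in\omega$. We require that every assignment $f$ with $f(v_j)\le b_j$ for all $j$ matches one of the listed patterns.

We claim that the system is solvable if and only if some $\beta:U\to\omega$ satisfies
$$\text{for every obstruction there is }j\text{ with }\beta(v_j)>b_j.\tag{$*$}$$
Any solution satisfies $(*)$. If there is no solution, then for any $\beta$ the forbidden patterns define an open cover of the compact space $\prod_{v\in U}\{0,\dots,\beta(v)\}$. A finite subcover, with $b_j=\beta(v_j)$, is an obstruction that violates $(*)$.

**Step 3: The class.** Use the *labels* $\star$ and $(o,j)$, where $o$ is an obstruction with $r$ unknowns and $0\le j\le r$. Labels are finite tuples of integers and binary sequences. A fixed computable coding gives an injection $\iota$ of the labels into the middle-thirds Cantor set. For a label $y$ and an integer $n\ge1$, put
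$$[y,n]=2n+\iota(y)/n,\qquad\mathrm{Row}(y)=\{[y,n]:n\ge1\}.$$
The rows are disjoint and unbounded. Distinct points of one row are at least $1$ apart.

Enumerate the rationals as $\xi_0,\xi_1,\dots$. For irrational $s$, let $\delta_b(s)=\min_{i\le b}|s-\xi_i|$, which is positive. For each obstruction $o$, define
$$T_o=\bigcup_{j=0}^r\mathrm{Row}(o,j).$$
For $v\in U$ and irrational $s$, let $F_{v,s}$ consist of $\mathrm{Row}(\star)$ together with the following points, for every obstruction $o$ and every $1\le j\le r$:

- all of $\mathrm{Row}(o,j)$, if $v_j\ne v$;
- the points $[(o,0),n]$ with $n\le1/\delta_{b_j}(s)$, if $v_j=v$.

Let $\mathcal T=\{T_o\}$ and $\mathcal F=\{F_{v,s}\}$. Recognizing an obstruction takes finitely many equality tests between binary sequences and a finite computation. Hence both classes are arithmetic, with definitions computable from $\Phi$. Both are uniformly generatable, since the $T_o$ are pairwise disjoint and the $F_{v,s}$ share a row.

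**Step 4: Sufficiency.** Suppose $\beta$ satisfies $(*)$. The classes
$$\mathcal H_n=\mathcal T\cup\{F_{v,s}:\delta_{\beta(v)}(s)\ge1/n\}$$
increase to $\mathcal T\cup\mathcal F$. Let $S$ be a sample of $\mathcal H_n$ with $|S|>n$. If no $T_o$ contains $S$, its closure contains $\mathrm{Row}(\star)$. Otherwise $S\subseteq T_o$ for a unique $o$. If $S$ meets some $\mathrm{Row}(o,j)$ with $j\ge1$, its closure contains that row.

In the remaining case, $S$ contains $[(o,0),t]$ for some $t>n$. Choose $j$ with $\beta(v_j)>b_j$. Whenever $\delta_{\beta(v_j)}(s)\ge1/n$, we also have $\delta_{b_j}(s)\ge1/n$, so $F_{v_j,s}$ misses this point. Every member of $\mathcal H_n$ that contains $S$ therefore contains $\mathrm{Row}(o,j)$. Thus $\mathrm C(\mathcal H_n)\le n$, and the union is non-uniformly generatable.

**Step 5: Necessity.** Suppose $\mathcal T\cup\mathcal F$ is an increasing union of classes $\mathcal H_n$ of finite closure dimension. For each $v$, the sets $\{s:F_{v,s}\in\mathcal H_n\}$ cover the irrationals. By the Baire category theorem, one of them is dense in an open interval. Choose $\beta(v)$ so that $\xi_{\beta(v)}$ lies in that interval.

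Suppose some obstruction $o$ has $\beta(v_j)\le b_j$ for all $j$. Choose $n$ so large that $T_o\in\mathcal H_n$ and, for every $j$, the point $\xi_{\beta(v_j)}$ is an accumulation point of $\{s:F_{v_j,s}\in\mathcal H_n\}$. For any $t\ge1$, we can then choose $s_1,\dots,s_r$ with $F_{v_j,s_j}\in\mathcal H_n$ and $\delta_{b_j}(s_j)\le1/t$. The set
$$T_o\cap F_{v_1,s_1}\cap\dots\cap F_{v_r,s_r}$$
is a finite subset of $\mathrm{Row}(o,0)$, and it contains the first $t$ points of that row. Hence $\mathrm C(\mathcal H_n)=\infty$, a contradiction. So $\beta$ satisfies $(*)$, and $\Phi$ holds. ∎

### C.3 Proof of Theorem 4.3

Let $\Phi$ be $\forall a\,\exists b\,\forall c\,R(a,b,c)$. Use labels in $\{0,1\}\times2^\omega\times2^\omega$, and define $[y,n]$ as above. A hypothesis is specified by $a\in2^\omega$, an integer $n_0\ge1$, and sequences $(u_n)$ and $(c_t)$ in $2^\omega$, all coded by one real. Its support is
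$$\{[(0,a,u_n),n]:n\ge n_0\}\ \cup\ \{[(1,a,b),n]:n\ge n_0\text{ and }R(a,b,c_t)\text{ for all }t\}.$$
This is an arithmetic class of unbounded sets.

Suppose $\Phi$ holds. Any observed point $[y,n]$ determines $a$ and shows that $n_0\le n$. Choose $b$ with $\forall c\,R(a,b,c)$. The closure contains $[(1,a,b),n']$ for every $n'\ge n$. So the closure dimension is $0$.

Suppose $\Phi$ fails. Fix $a$ such that for every $b$ there is $c$ with $\neg R(a,b,c)$. Fix an integer $n_0\ge1/\varepsilon_a$ and any generator. We adapt the diagonal argument of [LRT26, Theorem 3.5].

Reveal $[(0,a,u_n),n]$ for $n=n_0,n_0+1,\dots$, choosing $u_n$ so that this point differs from all earlier outputs. If the output in round $t$ has the form $[(1,a,b),n']$, choose $c_t$ with $\neg R(a,b,c_t)$. Otherwise choose $c_t$ arbitrarily.

The revealed sequence lies in the resulting hypothesis. It covers that hypothesis, because $|[y,n]-[y',n]|\le1/n\le\varepsilon_a$ for $n\ge n_0$. An output in the first part of the support has already been observed, by the choice of the $u_n$. No output lies in the second part, by the choice of the $c_t$. The generator is wrong in every round, so the class is not generatable in the limit. ∎
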